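# Long-Step Interior Point Algorithms for Multicommodity Flow with Many Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for minimum cost $k$-commodity flow in a directed graph with $n$ nodes, $m\ge n$ edges and no parallel edges. For $k\le n$ it attains additive error $\epsilon$ in the cost and the demands using

$$\tilde O\big((kmn+\min(m,kn)^{\omega})\log(nCU/\epsilon)\big)$$

operations on real numbers. Here $C$ and $U$ bound the input data, and $\omega$ is an exponent of matrix multiplication. We also prove a bound for all $k$. For $k=n$ on dense graphs, the exponent of $n$ drops from $5$ to $2\omega$, which can be taken arbitrarily close to $4.5$.

The algorithm halves its bound on the duality gap in each phase. It never solves a Newton system of the full linear program, and inverts only a polylogarithmic number of sampled matrices per phase.

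## 1 Introduction

In the multicommodity flow problem, $k$ flows must meet their demands while sharing the capacities of one network. We study algorithms whose running time grows logarithmically with $1/\epsilon$. At this accuracy two commodities already encode general linear programs [8], so the aim is to use the block structure to reduce the dependence on $k$ and $m$.

Kamath and Palmon [11] obtained $O(\sqrt{km})$ iterations per bit of accuracy, each of which solves a linear system in the $m$ edge prices. Kapoor and Vaidya [12], and later van den Brand and Zhang [2], work instead with the $kn$ node potentials. In both approaches the bound exceeds the cost of inverting one matrix of that size by a polynomial factor in $k$.

Let $r=\min(m,kn)$. Up to logarithmic factors, our algorithm uses

$$\mathcal T\overset{def}{=}knr+r^{\omega}+km\sqrt{kn}$$

operations per bit of accuracy (Theorem 3.3). For $k\le n$ this is $O(kmn+r^\omega)$. Source-sink commodities with common nonnegative costs can always be merged so that $k\le n$.

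| algorithm | operations, without logarithmic factors |
|---|---|
| Kamath and Palmon [11], Variant 1 | $k^{2.5}m^{1.5}n$ |
| Kamath and Palmon [11], Variant 2 | $k^{0.5}m^{2.7}+km^{1.5}n^{1.2}+km^{2.5}$ |
| Kapoor and Vaidya [12] | $k^{2.5}m^{0.5}n^2$ |
| Lee and Sidford [15] | $(m+kn)^{2.5}$ |
| cutting planes [17], applied to the prices | $m^3+km^2$ |
| general linear programming [6, 10] | $(km)^\omega$ |
| van den Brand and Zhang [2] | $k^{2.5}m^{0.5}n^{\omega-0.5}$ |
| this paper, Variant 1 ($m\le kn$) | $m^\omega+kmn+km\sqrt{kn}$ |
| this paper, Variant 2 ($m>kn$) | $(kn)^\omega+km\sqrt{kn}$ |

Figure 1: High-accuracy bounds.

Any $\omega>9/4$ is admissible [18]. For $k\le n$ and $\omega\le2.5$, our bound is at most every earlier entry of Figure 1. Ignoring an arbitrarily small constant in the exponent, the best earlier entry improves

- from $n^3$ to $n^{2.5}$ when $m=\Theta(n)$ and $k=\sqrt n$;
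- from $n^{4.8}$ to $n^{3.6}$ when $m=n^{1.6}$ and $k=n$;
- from $n^5$ to $n^{4.5}$ when $m=\Theta(n^2)$ and $k=n$.

When $m=\Theta(n)$ and $k$ is constant or $\Theta(n)$, we only match that entry. Unlike [2, 11], our algorithm is randomized. We count operations on reals and make no claim about bit complexity or exact solutions.

The closest method is that of Jiang, Kyng and Zöcklein [10]. They take long steps, and find the next center by mirror descent inside an $\ell_1$ ball, using an explicit projection matrix. For our problem that matrix has $\Theta(k^2m^2)$ entries. We keep their outline and add two ingredients.

First, we maintain an invariant under which the $\ell_1$ ball has radius $\tilde O(kn)$. It is stated with Lewis weights, which Lee and Sidford [16] brought to interior point methods. We restore it after a long step by doubling weights, as in Clarkson [4], and then averaging, as in [5].

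Second, we center by a randomized exponential weights process, in the tradition of [9], which needs the inverse of a *sampled* matrix only. It touches that inverse $\tilde O(kn)$ times to move the iterate. Most of its updates stay inside one commodity or one edge.

When low accuracy suffices, other methods are faster. For example, Chen, Graur and Sidford [3] approximate maximum multicommodity flow in time $km^{1+o(1)}/\epsilon$.

Section 2 gives the formulation and Section 3 the algorithm. Section 4 analyzes the centering step, and Section 5 counts its operations. Section 6 supplies a starting point, and Section 7 extracts the flow. Section 8 treats source-sink commodities and concurrent flow.

## 2 Multicommodity flow as LP

An instance has a directed graph $(V,E)$ with $n$ nodes and $m\ge n$ edges, without loops or parallel edges, and capacities $u_e\in[1,U]$. Commodity $l\in\{1,\dots,k\}$ has demands $b^l\in[-U,U]^V$ and costs $c^l\in[-C,C]^E$, where $C\ge1$.

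A *flow* consists of vectors $x^l\ge0$ with $\sum_lx^l\le u$. It is *feasible* if each $x^l$ has net inflow $b^l$. Let OPT be the least cost of a feasible flow, or $\infty$ if there is none. For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a flow of cost at most $\mathrm{OPT}+\epsilon$ whose net inflows miss the demands by at most $\epsilon$ in total absolute value.

We charge unit cost for real arithmetic, comparisons, $\exp$, $\log$, and uniform or Gaussian samples. Fix $\omega>2$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. Put $\mathcal L=\log(nkCU/\epsilon)$, and let the integer $Q$ be about a large constant times $\log(nk\mathcal L)$. The notation $\tilde O$ hides powers of $Q$, and *high probability* means failure probability $e^{-\Omega(Q)}$. Products, quotients and inequalities of vectors are entrywise.

Add a root $o$, and edges $ov$ and $vo$ for every node $v$. Give these edges capacity $U'=2k(n+2)U$ and cost $C'=10(mCU+1)/\epsilon$. From now on $m$ includes them, which changes it by a constant factor.

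There is one variable for each *row* $i=(l,e)$ with $0\le l\le k$, where $l=0$ denotes unused capacity and has cost zero. Thus there are $N=(k+1)m$ rows. We write $i\in e$ for the rows of an edge, and $x(e)=\sum_{i\in e}x_i$. The program is

$$\min c^Tx\quad\text{subject to}\quad A^Tx=b,\quad x\ge0 .$$

The columns of $A$ are the $m$ *prices* and the $kn$ *potentials*. For $e=vv'$, row $(l,e)$ of $A$ is

$$a_{(l,e)}=\mathbf 1_e+\mathbf 1_{(l,v')}-\mathbf 1_{(l,v)},$$

where potentials are omitted for $l=0$ and for the root.

A positive solution $x^0$ is easy to write down. Split each original capacity into $k+1$ equal parts, put one unit of every commodity on every root edge, and send the remaining imbalances along the root edges. Then $x^0\ge1/(k+1)$.

The two variants differ in their set of *moves*. A move $j$ has a vector $g_j\in\mathbb R^d$. Given positive $x,s\in\mathbb R^N$, it also has a weight $x[j]$ and a slack $s[j]$.

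**Variant 1** ($m\le kn$). Here $d=m+kn$. The moves are the rows, with $g_i=a_i$, $x[i]=x_i$ and $s[i]=s_i$.

**Variant 2** ($m>kn$). Here $d=kn$. A move is a pair $j=\{i,i'\}$ of distinct rows of one edge $e$, taken in a fixed order, with

$$g_j=a_i-a_{i'},\qquad x[j]=x_ix_{i'}/x(e),\qquad s[j]=s_i+s_{i'} .$$

The price cancels, so we regard $g_j$ as a vector of potentials.

In both variants $d=\Theta(kn)$ and $r\le d\le N$. The moves span $\mathbb R^d$, and there are $O(dr)$ of them. Write $H(\lambda)=\sum_j\lambda_jg_jg_j^T$. The next claim is the fixed point description of $\ell_1$ Lewis weights from [7].

**Claim 2.1.** *For each $x>0$ there is a unique positive vector $\rho=\rho(x)$ such that*

$$\rho_j^2=g_j^TH_x^{-1}g_j,\qquad\text{where } H_x=\sum_j\frac{x[j]}{\rho_j}g_jg_j^T .$$

*It satisfies $\sum_jx[j]\rho_j=d$. If $x'[j]\ge x[j]/\gamma$ for all $j$, then $\rho(x')\le\gamma\rho(x)$.*

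*Proof.* Let $\mathcal F_x(\rho)_j=(g_j^TH(x[\cdot]/\rho)^{-1}g_j)^{1/2}$. This map preserves order and is homogeneous of degree $1/2$. It therefore contracts the distance $\|\log(\rho/\rho')\|_\infty$ by $1/2$ and has a unique fixed point. The numbers $x[j]\rho_j$ are the leverage scores of $H_x$, so they sum to $d$. Finally $\mathcal F_{x'}(\gamma\rho(x))\le\gamma\rho(x)$, and iterating $\mathcal F_{x'}$ gives the last assertion. □

The algorithm uses estimates with $\rho\le\tilde\rho\le2\rho$. The *length* of row $i\in e$ is

$$\ell_i=\tilde\rho_i\quad\text{(Variant 1)},\qquad \ell_i=\sum_{i'\in e,\ i'\ne i}\frac{x_{i'}}{x(e)}\,\tilde\rho_{\{i,i'\}}\quad\text{(Variant 2)}.$$

Claim 2.1 and the triangle inequality for the norm of $H_x^{-1}$ give

$$\sum_ix_i\ell_i\le4d,\qquad \rho_j(x)\le\sum_{i\in j}\ell_i .\tag{2.1}$$

## 3 The Algorithm

Set $R=2\lceil\log_2(8N)\rceil+1$ and $K=54R^4$.

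**Definition 3.1.** *Positive vectors $(x,s)$ form a pair of gap at most $\gamma$ if $s\in c+\operatorname{range}A$ and there is a witness $\hat x$ with*

$$A^T\hat x=b,\qquad|\hat x-x|\le x/4,\qquad\hat x^Ts\le\gamma .$$

The witness is never computed. If $s=c-Ay$, then $\hat x^Ts=c^T\hat x-b^Ty$. Hence an average of pairs of gap at most $\gamma$ is again such a pair.

**Definition 3.2.** *A pair of gap at most $K\mu d$ is $\mu$-deep if $x_is_i\ge\mu d/N$ for every row and $s[j]\ge\mu\rho_j(x)$ for every move.*

Sections 4 and 5 prove the following centering theorem.

**Theorem 3.1.** *Suppose we are given a $\mu$-deep pair $(x,s)$, its estimates $\tilde\rho$, and targets $\tau\in\mathbb R^N_{>0}$ with $\sum_i\tau_i\le K\mu d$. With high probability, $\tilde O(\mathcal T)$ operations produce a pair $(x',s')$ of gap at most $\sum_i\tau_i+\mu d$, with $x's'\ge\tau/2$ and $\|\log(x'/x)\|_\infty=O(\log N)$.*

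A phase replaces $\mu$ by a chosen $\mu'\in\{\mu/2,2\mu\}$.

**Phase:**

1. Set $\nu=2R^3\mu'$, and $\psi_i=d/N$ for every row.
2. Repeat $R$ times:
   - (a) Apply Theorem 3.1 to the input pair with $\tau=2\nu\psi$, obtaining $(x',s')$.
   - (b) Compute the lengths $\ell$ at $x'$. Call row $i$ *short* if $s'_i<\nu\ell_i$.
   - (c) Double $\psi_i$ for every short row.
3. Return the average $(\bar x,\bar s)$ of the $R$ pairs, with its estimates $\tilde\rho$.

**Theorem 3.2.** *With high probability, a phase turns a $\mu$-deep pair into a $\mu'$-deep pair of gap at most $K\mu'd/3$, using $\tilde O(\mathcal T)$ operations.*

*Proof.* In each round $x's'\ge\nu\psi$, so a short row has $\psi_i<x_i'\ell_i$. By (2.1), the short rows have total weight at most $4d$. Hence $\sum_i\psi_i\le4Rd$ at every call, and

$$\sum_i\tau_i\le8R\nu d\le32R^4\mu d\le K\mu d .$$

Thus the calls are valid. As $\mu\le\nu$, each resulting gap is at most $9R\nu d=K\mu'd/3$. Cauchy–Schwarz gives $\bar x\bar s\ge\nu d/N\ge\mu'd/N$.

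A weight is doubled only while it is below $4d$, so each row is short fewer than $\log_2(8N)$ times. A move $j$ involves at most two rows. There is therefore a round in which none of its rows is short, and in that round $s'[j]\ge\nu\rho_j(x')$ by (2.1).

We have $\bar s\ge s'/R$ and $\bar x\ge x'/R$. Every pair has edge totals in $[\frac45u_e,\frac43u_e]$, so $\bar x[j']\ge x'[j']/(2R^2)$ for all moves $j'$. Claim 2.1 now gives

$$\bar s[j]\ge\frac{\nu}{2R^3}\rho_j(\bar x)=\mu'\rho_j(\bar x).$$

The operation count follows from Theorem 3.1 and Claim 5.2 below. □

**Long-Step Algorithm:**

**Initialize.** Find a $\mu$-deep pair with $\mu\le e^{O(\mathcal L)}$ (Section 6).

**Compute.** Run phases with $\mu'=\mu/2$ until $\mu\le e^{-c_1\mathcal L}$, for a large constant $c_1$.

**Round.** Extract a flow, or report infeasibility (Section 7).

**Theorem 3.3.** *Consider an instance as in Section 2, and let $r=\min(m,kn)$. With high probability, the algorithm returns an $\epsilon$-solution or correctly reports that no feasible flow exists. It uses $O(\mathcal L)$ phases and*

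$$\tilde O\Big(\big(knr+r^\omega+km\sqrt{kn}\big)\log\frac{nkCU}{\epsilon}\Big)$$

*real operations. For $k\le n$ this is $\tilde O((kmn+r^\omega)\mathcal L)$.*

*Proof.* Combine Theorems 3.2, 6.1 and 7.1, with a union bound over the $\tilde O(\mathcal L)$ randomized subroutines. For $k\le n$, both $knr$ and $km\sqrt{kn}$ are at most $kmn$. □

## 4 The centering step

### 4.1 Scaling and sampling

Fix a $\mu$-deep pair. After dividing $c$, $s$ and $\tau$ by $\mu$, we may assume $\mu=1$.

In Variant 2 we first add $\sum_{i\in e}x_is_i/x(e)$ to every slack of each edge $e$. This is a change of prices. It doubles $x^Ts$ and preserves the two lower bounds in Definition 3.2. For the new slacks, put $D=x/s$ and $\bar s_e=x(e)/D(e)$. Cauchy–Schwarz gives

$$\bar s_e\le\frac1{x(e)}\sum_{i\in e}x_is_i\le2\min_{i\in e}s_i .\tag{4.1}$$

In both variants put $w=xs$ and $W=\operatorname{diag}(w)$. Then $w_i\ge d/N$ and $\sum_iw_i\le3Kd$. On $\mathbb R^N$ we use the inner product $\langle p,v\rangle=p^TWv$, together with its norm and its notion of orthogonality. Define

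$$L=\{Ay/s\},\qquad\text{so that}\qquad L^\perp=\{p:A^T(xp)=0\}.$$

The following is the scaled form of the centering problem.

**Theorem 4.1.** *Suppose $q+L^\perp$ meets $[\frac12,\frac32]^N$, and $t>0$ satisfies $\langle1,t\rangle\le Kd$. Let $0<\delta\le1/4$ with $1/\delta=\tilde O(1)$. With high probability, $\tilde O(\mathcal T)$ operations produce $p,v>-\delta$ such that*

1. *$v\in1+L$ and $(p+\delta)(v+\delta)\ge t$;*
2. *some $\hat p\in q+L^\perp$ has $\|\hat p-p\|_\infty\le\delta$ and $\langle\hat p,v\rangle\le\langle1,t\rangle+\delta d$.*

Let $\hat q\in(q+L^\perp)\cap[\frac12,\frac32]^N$. Since $\langle\hat p-\hat q,v-1\rangle=0$, we have

$$\langle1,\hat p\rangle+\langle\hat q,v\rangle=\langle\hat p,v\rangle+\langle1,\hat q\rangle .$$

Together with $\hat p,v\ge-1$, this shows that the output satisfies

$$\langle1,|\hat p|+|v|\rangle=O(Kd).\tag{4.2}$$

*Proof of Theorem 3.1 from Theorem 4.1.* Let $\gamma$ be a small constant divided by $K$. Take $\delta=\gamma/5$, $t=\tau/w$ and $q=(1+\gamma)x^0/x-\gamma$. Replacing $x^0$ by a witness shows that $q+L^\perp$ meets $[\frac12,\frac32]^N$. Return

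$$x'=x\,\frac{p+\gamma}{1+\gamma},\qquad s'=s\,\frac{v+\gamma}{1+\gamma}.$$

Then $s'\in c+\operatorname{range}A$ and $x's'\ge\tau/2$. Since $p+\gamma\ge4\delta$, the vector $x(\hat p+\gamma)/(1+\gamma)$ is a witness. By (4.2), its gap is at most $\langle1,t\rangle+O(\gamma Kd)\le\sum_i\tau_i+d$. Also by (4.2), $\gamma/3\le x'/x\le O(KN)$. □

To prove Theorem 4.1 we need a convenient description of $L$. In Variant 1, let $\Pi=0$ and $\tilde M_i=a_i/s_i$. In Variant 2, let $\Pi$ be the orthogonal projection onto the span of the price columns of $A$, divided entrywise by $s$. For $i\in e$, define a random vector

$$\tilde M_i=\frac{s_i+\bar s_e}{s_i}\cdot\frac{a_i-a_{i'}}{s_i+s_{i'}},\qquad\text{where } i'\in e\text{ has probability }\frac{D_{i'}(s_i+s_{i'})}{D(e)(s_i+\bar s_e)} .$$

Let $M$ be the matrix with rows $\mathbb E\tilde M_i$. In Variant 2 this row is $(a_i-\sum_{i'\in e}D_{i'}a_{i'}/D(e))/s_i$. Hence $(I-\Pi)(Ay/s)=Mh$, where $h=y$ in Variant 1 and $h$ is the potential part of $y$ in Variant 2. So $L$ is the orthogonal sum of the ranges of $\Pi$ and $M$. Moreover,

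$$\tilde M_i^TH_x^{-1}\tilde M_i\le9,\qquad\sum_iw_i\,\mathbb E\,\tilde M_i\tilde M_i^T\preceq12H_x .\tag{4.3}$$

In Variant 1 this follows from $s\ge\rho$. In Variant 2, the first bound follows from (4.1) and $s[j]\ge\rho_j$. For the second, the ordered pair $(i,i')$ contributes $g_jg_j^T$ with coefficient at most

$$\frac{3x_iD_{i'}}{D(e)s[j]}=\frac{3\bar s_e}{s_{i'}}\cdot\frac{x[j]}{s[j]}\le\frac{6x[j]}{\rho_j}.$$

Now draw $J=2Qd$ moves independently, with probabilities proportional to $x[j]\tilde\rho_j$. We call them *ports*. Let $B$ be the $J\times d$ matrix whose rows are their vectors $g_j/\tilde\rho_j$. The next claim is a form of the sampling theorem of Cohen and Peng [7], and the proof follows theirs.

**Claim 4.1.** *With high probability, $B^TB\succeq\frac Q4H_x$, and $\|Bh\|_1\le8Q\sum_jx[j]|g_j^Th|$ for all $h$.*

*Proof.* Let $Q'=J/\sum_jx[j]\tilde\rho_j\in[Q,2Q]$. Each row of $B$ has $H_x^{-1}$-norm at most $1$, and $\frac Q2H_x\preceq\mathbb EB^TB\preceq2QH_x$. The matrix Chernoff bound [22] gives the first assertion.

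Let $h$ range over $\sum_jx[j]|g_j^Th|\le1$, so that $\mathbb E\|Bh\|_1\le Q'$. Put $X=\sup_h(\|Bh\|_1-\mathbb E\|Bh\|_1)$. Symmetrization and the contraction inequality [14, Section 4.2] give

$$\mathbb Ee^{X/2}\le\mathbb E\exp\big(\sup_h\varepsilon^TBh\big),$$

where $\varepsilon$ is a vector of random signs. Since $h=H_x^{-1}\sum_j(x[j]/\rho_j)g_jg_j^Th$, the supremum is at most $\max_j|\varepsilon^TBH_x^{-1}g_j|/\rho_j$.

For each $j$, the quantity inside the absolute value, divided by $\rho_j$, is a sum of independent symmetric terms bounded by $1$, with total variance at most $2Q$. Hence $\mathbb Ee^{X/2}\le2N^2e^{2Q}$, and $\Pr[X>6Q]\le2N^2e^{-Q}$. □

Let $H=B^TB$ and $\eta=1/(100J)$. Section 5.1 constructs a symmetric matrix $Z$ with

$$(1-\eta)H^{-1}\preceq Z\preceq(1+\eta)H^{-1}.\tag{4.4}$$

Put $G=MZB^T$, with adjoint $G^*=G^TW$, and let $\tilde G_i=BZ\tilde M_i$. Then $G$ has the same range as $M$, so $\Pi G=0$. By (4.3), Claim 4.1 and $Q\ge60$,

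$$\|\tilde G_i\|_2\le1,\qquad\sum_iw_i\,\mathbb E\,\tilde G_i\tilde G_i^T\preceq I .\tag{4.5}$$

By Jensen's inequality, the rows of $G$ have norm at most $1$, and $G^*G\preceq I$.

**Claim 4.2.** *(a) For $v\in L$ there is a $\zeta$ with $(I-\Pi)v=G\zeta$ and $\|\zeta\|_1\le16Q\langle1,|v|\rangle$.*

*(b) If $\Pi p=0$, then some $p'\in p+L^\perp$ has $\|p'\|_\infty\le16Q\|G^*p\|_\infty$.*

*Proof.* Write $v=Ay/s$ and $(I-\Pi)v=Mh$ as above. In either variant,

$$\sum_jx[j]|g_j^Th|\le\sum_ix_i|a_i^Ty|=\langle1,|v|\rangle .$$

Take $\zeta=BH^{-1}Z^{-1}h$. Then $G\zeta=Mh$, and (4.4) gives $\|\zeta-Bh\|_2\le2\eta\|Bh\|_2$. Hence $\|\zeta\|_1\le2\|Bh\|_1$, and Claim 4.1 proves (a).

For (b), part (a) gives $\langle p,v\rangle=\zeta^TG^*p\le16Q\|G^*p\|_\infty\langle1,|v|\rangle$ for all $v\in L$. By Hahn–Banach this functional extends to $\mathbb R^N$ with the same bound. Write the extension as $\langle p',\cdot\rangle$. □

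### 4.2 A random process that finds the center

Let $p^*$ minimize $\langle1,p\rangle-\langle t,\log p\rangle$ over the positive points of $q+L^\perp$. Optimality says that $v^*=t/p^*$ lies in $1+L$. The argument for (4.2) gives $\langle1,p^*+v^*\rangle=O(Kd)$. By Claim 4.2(a), $(I-\Pi)(v^*-1)=G\zeta^*$ with $\|\zeta^*\|_1=O(QKd)$.

Rows and ports are both called *items*, and each item has two *coordinates*. Row $i$ stores positive values $p_i,v_i$, each of weight $w_i$. Port $j$ stores positive values $\zeta_j^+,\zeta_j^-$, each of weight $1$. We put $\zeta=\zeta^+-\zeta^-$.

Let $z$ list all stored values, and extend $\langle\cdot,\cdot\rangle$ using the coordinate weights $w_\kappa$. Let $z^*$ consist of $p^*$, $v^*$, and the positive and negative parts of $\zeta^*$. Fix $K'=O(QK)$ so that $\sum_\kappa w_\kappa$, $\langle1,t\rangle$ and $\langle1,z^*\rangle$ are all at most $K'd$.

Define the residuals

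$$\alpha=G\zeta-(I-\Pi)(v-1)+\Pi(p-q),\qquad\beta=G^*(p-q),\qquad\mathcal R=\|\alpha\|^2+\|\beta\|_2^2,$$

and the drifts

$$f^p=-\alpha-G\beta,\qquad f^v=\alpha,\qquad f^\pm=\pm(\beta-G^*\alpha).$$

Then $\|f\|^2\le7\mathcal R$. Let $\Theta$ be the time integral of $f$, with the *local term* $t/p-v$ added to the integrand on the $p$ coordinates.

**Claim 4.3.** *Let $\mathcal M=\langle p,v^*\rangle+\langle p^*,t/p\rangle-2\langle1,t\rangle$. Then $\mathcal M\ge0$ and $\langle z-z^*,\dot\Theta\rangle=-\mathcal M-\mathcal R$.*

*Proof.* Nonnegativity is the arithmetic-geometric mean inequality. Put $P=p-p^*$ and $Y=v-v^*-G(\zeta-\zeta^*)$. Then

$$\beta=G^*P,\qquad\alpha=\Pi P-(I-\Pi)Y,\qquad\langle P,t/p-v^*\rangle=-\mathcal M .$$

Expanding the definitions gives

$$\langle z-z^*,\dot\Theta\rangle=-\mathcal M-\|\beta\|_2^2-\langle P,Y\rangle+\langle Y-P,\alpha\rangle .$$

The last term equals $\langle P,Y\rangle-\|\alpha\|^2$. □

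Ideally we would keep $z=e^{\Theta}$. The process instead maintains a randomized version $\theta$ of $\Theta$, and updates $z$ only occasionally. For large constants $c_2$ and $c_3$, set

$$\delta_0=\frac\delta{100QK},\qquad\lambda_0=c_2\log(NK'),\qquad T=\frac{25\lambda_0K'}{\delta_0},\qquad\Lambda=c_3T^2 .$$

Both $T$ and $\Lambda$ are $\tilde O(1)$.

**Centering Process.** Start with $\theta=0$, refresh every item, and apply the following rules during the time interval $[0,T]$. Rates refer to exponential clocks and are constant between refreshes.

1. Between events, $\dot\theta^p=t/p-v-\alpha$, $\dot\theta^v=\alpha$ and $\dot\theta^\pm=0$.
2. Port $j$ *fires* at rate $\Lambda(1+\beta_j^2)$, with amount $a=\beta_j/(\Lambda(1+\beta_j^2))$. Add $\pm a$ to $\theta_j^\pm$, and subtract $a$ times column $j$ of $G$ from $\theta^p$.
3. Row $i$ *fires* at rate $\Lambda w_i(1+\alpha_i^2)$, with amount $a=\alpha_i/(\Lambda(1+\alpha_i^2))$. Draw $\tilde G_i$ afresh and add $\mp a\tilde G_i$ to $\theta^\pm$.
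4. After each firing, with probability $d^{-1/2}$, *inspect* all items. In addition, inspect row $i$ at rate $\Lambda Nd^{-3/2}w_i\alpha_i^2$.
5. Let $\Delta_\kappa$ be the change of $\theta_\kappa$ since its last refresh, excluding the local term. Refresh an item when its lifetime ends, or when an inspection finds $|\Delta_\kappa|\ge1/4$ on one of its coordinates.

A *refresh* sets the lifetime $h$ and the stored values as follows:

$$\text{port: }\quad\frac1h=\Lambda\big(1+e^{\theta_j^+}+e^{\theta_j^-}\big),\qquad\zeta_j^\pm=e^{\theta_j^\pm};$$

$$\text{row: }\quad\frac1h=\Lambda\big(1+e^{\theta_i^p}+e^{\theta_i^v}+t_ie^{-\theta_i^p}\big),\qquad v_i=e^{\theta_i^v},\qquad p_i=e^{\theta_i^p-hv_i}.$$

The term $-hv_i$ anticipates a known part of the drift, as in optimistic mirror descent [19].

Writing bars for averages over $[0,T]$, the output is

$$p^\circ=\bar p-\bar\alpha,\qquad v^\circ=\bar v+\bar\alpha+G\bar\beta .$$

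Let $\Gamma(p,v)=\langle1,p\rangle+\langle q,v-1\rangle$. We *accept* the output if every coordinate of $\Theta(T)$ is at most $\delta_0T$ and $\Gamma(p^\circ,v^\circ)\le\langle1,t\rangle+\delta_0d$.

**Claim 4.4.** *An accepted output has the properties required in Theorem 4.1. Every output satisfies*

$$T\big(\Gamma(p^\circ,v^\circ)-\langle1,t\rangle\big)=\int_0^T\mathcal M-\langle z^*,\Theta(T)\rangle .\tag{4.6}$$

*Proof.* The definitions give $v^\circ\in1+L$ and $\Pi(p^\circ-q)=0$, as well as

$$p^\circ=\bar p-\frac{\Theta^v}T,\qquad v^\circ=\overline{t/p}-\frac{\Theta^p}T,\qquad G^*(p^\circ-q)=\frac{\Theta^+}T=-\frac{\Theta^-}T .\tag{4.7}$$

On acceptance, $p^\circ+\delta\ge\bar p>0$ and $v^\circ+\delta\ge\overline{t/p}\ge t/\bar p$. This proves property 1.

Claim 4.2(b) gives a $\hat p\in q+L^\perp$ within $16Q\delta_0\le\delta$ of $p^\circ$. On $(q+L^\perp)\times(1+L)$ the function $\Gamma$ equals the inner product. Hence $\langle\hat p,v^\circ\rangle\le\Gamma(p^\circ,v^\circ)+48QK\delta_0d$, which proves property 2.

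Finally, $\Gamma(p^\circ,v^\circ)+\Gamma(p^*,v^*)=\Gamma(p^*,v^\circ)+\Gamma(p^\circ,v^*)$, where

$$\Gamma(p^*,v^*)=\langle1,t\rangle,\quad\Gamma(p^*,v^\circ)=\langle p^*,v^\circ\rangle,\quad\Gamma(p^\circ,v^*)=\langle p^\circ,v^*\rangle-\zeta^{*T}G^*(p^\circ-q).$$

Substituting (4.7) gives (4.6). □

Put $\xi=\theta-\Theta$ and $\Phi=\sum_\kappa w_\kappa e^{\theta_\kappa}$. Let $S$ be the first time at which

$$\|\xi\|_\infty\ge\tfrac1{16},\qquad\text{or}\qquad\|\Delta\|_\infty\ge\tfrac34,\qquad\text{or}\qquad\Phi\ge\Phi_{\max}=25\lambda_0K'd .$$

These conditions are tested before any simultaneous refresh. If none occurs, put $S=T$.

**Claim 4.5.** *With probability at least $0.8$, none of the three conditions occurs, the output is accepted, and $\int_0^T\mathcal R\le40\lambda_0K'd$.*

*Proof.* All statements below concern times up to $S$.

*Stored values.* A *window* of an item runs from a refresh to the next refresh, or to $S$. At time $h'\le h$ into a window, let $u_\kappa=\theta_\kappa-\log z_\kappa$. Then $u_\kappa=\Delta_\kappa$, except on a $p$ coordinate, where

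$$u_\kappa=\Delta_\kappa+h't_i/p_i+(h-h')v_i .\tag{4.8}$$

Here $ht_i/p_i\le2/\Lambda$ and $hv_i\le1/\Lambda$. By (4.5), jumps of $\theta_\kappa$ are at most $1/\Lambda$. Hence $|u_\kappa|\le1$, $\Phi\le2\Phi_{\max}$ and $\langle1,z\rangle\le6\Phi_{\max}$.

As $w_\kappa\ge d/N$, it follows that $\Theta_\kappa\le\lambda_0$. Since $f$ is linear in $z-z^*$, it also follows that $|f_\kappa|\le(NK')^{O(1)}$. Consequently $\theta$ is bounded below, all rates are bounded, and lifetimes are bounded away from zero.

*The first condition.* Rules 1–3 give $\theta$ the expected drift $\dot\Theta$, so each $\xi_\kappa$ is a martingale. By (4.5), its predictable quadratic variation grows at rate at most $2/\Lambda$. Bernstein's inequality for martingales bounds the probability of the first condition by $O(N+J)e^{-\Omega(\Lambda/T)}\le0.05$.

*The second condition.* Firings have total rate at least $\Lambda(d+\mathcal R)$. So a port is inspected at rate at least $\Lambda(d+\mathcal R)/\sqrt d$, and row $i$ at rate at least $\Lambda(d+\mathcal R+\alpha_i^2)/\sqrt d$. We have $f_\kappa^2\le2\mathcal R$ on ports and $f_\kappa^2\le2(\mathcal R+\alpha_i^2)$ on row $i$. Every coordinate is therefore inspected at rate at least $\Lambda|f_\kappa|$.

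Cut time into consecutive intervals on which $\int|f_\kappa|=1/8$. Each is completed without an inspection with probability at most $e^{-\Lambda/8}$. There are at most $T(NK')^{O(1)}$ intervals over all coordinates, so with probability $0.95$ this never happens.

After an inspection or refresh, $|\Delta_\kappa|<1/4$. While $|\xi_\kappa|<1/16$, reaching $3/4$ requires $\int|f_\kappa|\ge3/8$ without an inspection. Thus, with probability at least $0.9$, neither of the first two conditions occurs.

*The third condition.* We use $e^u\le1+u+u^2$ at the end of a window and $e^u\ge1+u$ at its start. The increase of $e^{\theta_\kappa}$ over the window is then at most $z_\kappa$ times the increase of $\theta_\kappa$, plus the final value of $z_\kappa u_\kappa^2$. Summing and applying Claim 4.3,

$$\Phi(S)+\int_0^S(\mathcal M+\mathcal R)\le K'd+\langle z^*,\Theta(S)\rangle+\int_0^S\langle z,d\xi\rangle+\mathcal Q,\tag{4.9}$$

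where $\mathcal Q$ is the sum of $w_\kappa z_\kappa u_\kappa^2$ over the ends of all windows. The stochastic integral uses the values of $z$ before each event, and has mean zero.

To bound $\mathcal Q$, consider a window of length $h'$, and let $\hat z$ be the sum of the item's two stored values. Then $\hat zh'\le1/\Lambda$. The middle term of (4.8) satisfies $p_i(h't_i/p_i)^2\le2h't_i/\Lambda$. The last term of (4.8) is at most $1/\Lambda$, and there are three cases.

- If the lifetime expired, it is zero.
- If an inspection ended the window, it is at most the item's larger value of $|\Delta_\kappa|$, which is at least $1/4$.
- The windows cut off at $S$ together contribute $O(\Phi_{\max}/\Lambda^2)$ through this term.

By Cauchy–Schwarz, each coordinate of the item satisfies

$$\hat z\Delta_\kappa^2\le\frac2\Lambda\int_{\text{window}}f_\kappa^2+2\hat z\,(\text{increment of }\xi_\kappa)^2 .$$

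The factor $\hat z$ is known when the window starts. By optional stopping, the last term has expectation at most that of $4\hat zh'/\Lambda$. Summing with weights gives, for large $c_3$,

$$\mathbb E\mathcal Q\le\frac{O(1)}\Lambda\Big(\mathbb E\int_0^S\mathcal R+T\Phi_{\max}\Big)\le\frac12\mathbb E\int_0^S\mathcal R+d .$$

By (4.9), the variable

$$X=\Phi(S)+\int_0^S\big(\mathcal M+\tfrac12\mathcal R\big)+\langle z^*,\lambda_0-\Theta(S)\rangle$$

has expectation at most $2\lambda_0K'd$. All its terms are nonnegative, so $X\le20\lambda_0K'd$ with probability at least $0.9$. This rules out the third condition and bounds $\int\mathcal R$.

On the intersection of the two good events, $S=T$ and $\Theta\le\lambda_0\le\delta_0T$. The right side of (4.6) is at most $X\le\delta_0Td$. The output is therefore accepted. □

**Claim 4.6.** *With probability at least $0.7$, the conclusions of Claim 4.5 hold and the process has*

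- *$\tilde O(d)$ firings and port refreshes;*
- *$\tilde O(N)$ row refreshes;*
- *$\tilde O(\sqrt d)$ full inspections and $\tilde O(N/\sqrt d)$ single inspections.*

*Proof.* Stop at $S$, or earlier if $\int\mathcal R$ exceeds $40\lambda_0K'd$. Integrating the rates bounds the expected numbers of firings and inspections. Markov's inequality makes the stated bounds hold with probability $0.9$.

For refreshes, assume the conclusions of Claim 4.5. Cauchy–Schwarz gives $\int\langle1,|f|\rangle=\tilde O(d)$. A window ended by an inspection has $\int|f_\kappa|\ge1/8$ on one of its coordinates. Such windows therefore have total weight $\tilde O(d)$.

An item has at most $\Lambda\int(1+2\hat z+t_i/p_i)$ expired windows, where the last term is absent for ports. Since

$$\int\langle1,t/p\rangle=\langle1,\Theta^p\rangle+\int\langle1,v-f^p\rangle\le\tilde O(d),$$

these windows also have total weight $\tilde O(d)$. Ports have weight $1$ and rows have weight at least $d/N$, which gives the two counts. □

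## 5 Number of operations per step

### 5.1 Inverting a sample

Let $B$ consist of multiples of $O(Qd)$ moves. Suppose they are drawn with probabilities within a constant factor of the normalized leverage scores of some $H(\lambda)$, and suppose $H=B^TB$ is nonsingular. With high probability, the ports form such a sample.

In Variant 1, the rows of each commodity $l\ge1$ have total leverage at least $n$, because they support an $n$-dimensional part of the column space. All leverage scores sum to $m+kn$. Hence at most $m/n$ commodities have total leverage above $2n$, and with high probability each of the others has $O(Qn)$ sampled rows.

Call a commodity $l\ge1$ *light* if it obeys this bound on its sampled rows. The potentials of light commodities are *local* coordinates, and the remaining $O(m)$ coordinates are *global*. In Variant 2 all coordinates are global. In both variants there are $O(r)$ global coordinates.

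**Claim 5.1.** *With high probability, $\tilde O(dr+r^\omega)$ operations construct a matrix*

$$Z=\Psi\Sigma^{-1}\Psi^T+Z_0$$

*satisfying (4.4), together with the explicit $d\times O(r)$ table $F=\Psi\Sigma^{-1}$. Here $\Psi$ extends a global vector to the local coordinates, and $Z_0$ is block diagonal and supported on the local coordinates. The block of $\Psi$, $\Psi^T$ or $Z_0$ for one light commodity can be applied in $\tilde O(n)$ operations.*

*Proof.* In Variant 2, take $\Psi=I$, $\Sigma=H$ and $Z_0=0$.

In Variant 1, a light commodity contributes to $H$ a form

$$\mathcal E(y,\pi)=\sum_{e=vv'}\lambda_e(y_e+\pi_{v'}-\pi_v)^2=\pi^T\mathsf D\pi+2\pi^T\mathsf Cy+\sum_e\lambda_ey_e^2$$

on $\tilde O(n)$ edges. The matrix $\mathsf D$ is a Laplacian grounded at $o$. It is nonsingular, so these edges form a connected graph.

Approximate Cholesky factorization [13], followed by Richardson iteration, gives a symmetric linear operator $\mathsf Z$ that is spectrally within $1\pm\eta'$ of $\mathsf D^{-1}$. It can be built and applied in $\tilde O(n\log(1/\eta'))$ operations.

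Take a maximum weight spanning tree, and let $\mathsf Ty$ be the potentials that make its terms in $\mathcal E$ vanish. For a non-tree edge $e$, the remaining expression in parentheses is the signed sum of $y$ around its fundamental cycle. For any $\pi$, this equals the signed sum of the expressions in parentheses around that cycle. The cycle has at most $n+1$ edges, each of weight at least $\lambda_e$. Cauchy–Schwarz gives

$$\mathcal E(y,\mathsf Ty)\le m(n+1)\min_\pi\mathcal E(y,\pi).$$

Put $\mathsf R=\mathsf T-\mathsf Z(\mathsf C+\mathsf D\mathsf T)$. The squared norm $\|(\mathsf C+\mathsf D\mathsf T)y\|^2_{\mathsf D^{-1}}$ equals $\mathcal E(y,\mathsf Ty)-\min_\pi\mathcal E(y,\pi)$. Therefore

$$\|(\mathsf C+\mathsf D\mathsf R)y\|_{\mathsf D^{-1}}^2\le\eta'^2m(n+1)\min_\pi\mathcal E(y,\pi).\tag{5.1}$$

Let $\Psi$ use the maps $\mathsf R$, let $Z_0$ have the blocks $\mathsf Z$, and put $\Sigma=\Psi^TH\Psi$. Take the columns of $\Psi$ and the local unit vectors as a basis. In this basis $H$ has diagonal blocks $\Sigma$ and $\mathsf D$, and off-diagonal blocks $\mathsf C+\mathsf D\mathsf R$.

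Summed over the commodities, the minima in (5.1) are at most the quadratic form of $\Sigma$. So $H$ is within a factor $1\pm\eta'\sqrt{m(n+1)}$ of its block diagonal part. Choosing $\eta'=\eta/(10mn)$ gives (4.4).

Forming $\Sigma$ and $F$ takes $O(r)$ applications of $\Psi$, $\Psi^T$ and $H$, each of cost $\tilde O(d)$, and one inversion of cost $O(r^\omega)$. □

**Claim 5.2.** *With high probability, $\tilde\rho(x^0)$ can be computed in $\tilde O(\mathcal T\mathcal L)$ operations. After $\tilde\rho(x)$ has been computed, $\tilde\rho(x')$ costs $\tilde O(\mathcal T)$ whenever $\|\log(x'/x)\|_\infty=O(\log N)$.*

*Proof.* We keep weights $\lambda$ and a sample $B$ with $B^TB$ within one percent of $H(\lambda)$. Project the vectors $BZg_j$ onto $O(Q)$ Gaussian directions, as in [21]. This estimates every $(g_j^TH(\lambda)^{-1}g_j)^{1/2}$ within a factor $1.1$, at cost $\tilde O(dr)$.

If the weights change by factors of at most $2$, these estimates still give the leverage scores up to a constant factor. They therefore suffice to draw the next sample [21, 22]. So we can pass from $\lambda$ to $\lambda'$ with $O(1+\|\log(\lambda'/\lambda)\|_\infty)$ uses of Claim 5.1.

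Now iterate the contraction $\mathcal F_{x'}$ with these estimates, starting from $\tilde\rho(x)$. After $O(\log\log N)$ iterations we are within a factor $\sqrt2$ of $\rho(x')$. Multiplying by $\sqrt2$ gives $\tilde\rho(x')$.

To begin, we use a basis of moves. In Variant 1 take all rows $(0,e)$ and $(l,ov)$. In Variant 2 take the pairs $\{(0,ov),(l,ov)\}$. Every move is a signed sum of at most five basis moves. The basis is thus a valid $B$ for weights equal to $1$ on it and $10^{-4}N^{-2}$ elsewhere, and all commodities are light.

Start the iteration for $x^0$ at $\rho=1$. The entries of $x^0$ and $\mathcal F_{x^0}(1)$ have logarithms of absolute value $O(\mathcal L)$, so $\tilde O(\mathcal L)$ uses of Claim 5.1 suffice. □

### 5.2 Simulating the process

**Claim 5.3.** *A run of the Centering Process, including its acceptance test, can be simulated so that it accepts within $\tilde O(dr+N\sqrt d)$ operations with probability at least $1/2$.*

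*Proof.* *Reading coordinates.* For a vector $g\in\mathbb R^d$, we can store both $g$ and $F^Tg$. Changing $O(1)$ entries of $g$ then costs $O(r)$. Since $Zg=\Psi F^Tg+Z_0g$, a global coordinate of $Zg$ can be read in $O(1)$ operations. All potentials of one light commodity can be read in $\tilde O(n)$.

Let $z'$ be the sum of the changes of $z$, each multiplied by the time at which it occurred. At time $\sigma$ we have $\int_0^\sigma z=\sigma z-z'$. Let $\varphi_j$ be the total amount fired by port $j$, and let $\chi$ be the sum of $a\tilde M_i$ over all row firings. Then

$$\theta^v=\int\alpha,\qquad\theta^p=\int(t/p-v)-\int\alpha-MZB^T\varphi,\qquad\theta^\pm=\pm(\varphi-BZ\chi).$$

We store $B^T\zeta$, $B^T\zeta'$, $B^T\varphi$ and $\chi$ as just described. Each row accumulates its own local term. Rows of $B$ and the vectors $\tilde M_i$ have at most four nonzeros, so a firing or a port refresh costs $\tilde O(r)$.

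Reading $\alpha$ and $\theta$ on one row costs $\tilde O(n)$ in Variant 1. In Variant 2, $O(k)$ operations read all rows of an edge, including the terms with $\Pi$. A full inspection costs $\tilde O(N)$ in either variant.

We also store $g_0=M^TW(p-q)$ and $\Psi^Tg_0$. A row refresh updates them in $\tilde O(n)$ operations in Variant 1 and $O(k)$ in Variant 2. The identity

$$g^TZg'=(F^Tg)^T(\Psi^Tg')+g^TZ_0g'\tag{5.2}$$

then gives any entry of $\beta=BZg_0$ in $\tilde O(r)$ operations.

*Generating events.* Lifetimes are kept in a priority queue, and the constant parts of the rates are sampled directly. It remains to generate events at rates proportional to $w_i\alpha_i^2$ and to $\beta_j^2$. We use a tree of sketches with a rejection step, following [1].

For $W^{1/2}\alpha$, take a balanced binary tree. Its leaves are the commodities $0,\dots,k$ in Variant 1, and the edges in Variant 2. For $\beta$, take a tree of logarithmic depth whose leaves are the ports. In Variant 1, let the ports of each commodity form a subtree.

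Draw $\tilde O(1)$ Gaussian vectors. A *sketch* at a node is the inner product of one of them with the residual, restricted to that node. For a fixed state, with high probability, the sketches estimate all squared node norms with relative error at most $1/10$ divided by the depth.

Each sketch can be evaluated in $\tilde O(r)$ operations, as follows.

- For $\alpha$, the sketch at node $I$ is $g_I^TZB^T\zeta$, for a fixed vector $g_I$, plus an affine function of the row values under $I$. We precompute $\Psi^Tg_I$ and use (5.2). In Variant 1 there are $O(k)$ such vectors of length $O(m)$. In Variant 2 they have $O(N)$ nonzeros per tree level. The remaining terms, including the one with $Z_0$, are sums of contributions from the leaves. A refresh changes one leaf's contribution by precomputed multiples of the changes in the stored values, so we maintain partial sums.
- For $\beta$, the sketch is $g_I^TZg_0$, where $g_I$ is a fixed combination of rows of $B$. We precompute all $F^Tg_I$ from the leaves upward, in $\tilde O(dr)$ operations, and again use (5.2). Inside a light commodity, the term with $Z_0$ is computed on demand. For unions of commodities it is maintained by partial sums.

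The root sketches are affine in $z$. We precompute their coefficients and update them in $\tilde O(1)$ operations per refresh.

Now propose events at twice the total rate estimated at the root, and descend the tree in proportion to the estimates of the children. When the estimates are accurate, each leaf is proposed at between one and four times its true rate. Evaluate the leaf exactly, in $\tilde O(r)$ operations, and keep the proposal with probability equal to the true rate divided by the proposed rate. If it is kept, choose an item in the leaf according to the exact rates. This produces exactly the required law.

Adaptivity causes no difficulty. The ideal process is independent of the sketches, and it visits polynomially many states within our operation budget. With high probability the sketches are accurate at all of these states. The simulation can be coupled to agree with the ideal process until the first inaccurate one.

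*Total cost.* Preprocessing and the final test cost $\tilde O(dr+N)$. We apply the counts of Claim 4.6, which also hold for proposals up to a constant factor.

| events | total operations |
|---|---|
| firings and port refreshes | $\tilde O(dr)$ |
| row refreshes, Variant 1 | $\tilde O(Nn)=\tilde O(dr)$ |
| row refreshes, Variant 2 | $\tilde O(Nk)=\tilde O(dr)$, as $m=O(n^2)$ |
| full inspections | $\tilde O(N\sqrt d)$ |
| single inspections | $\tilde O(Nr/\sqrt d)=\tilde O(N\sqrt d)$ |

With a large enough constant in the budget, the success probability $0.7$ of Claim 4.6 falls by less than $0.2$. □

*Proof of Theorem 4.1.* Draw the ports and construct $Z$. Run the simulation $O(Q)$ times independently, abandoning any run that exceeds its budget. With high probability some run accepts, and Claim 4.4 applies to it. The cost is $\tilde O(dr+r^\omega+N\sqrt d)=\tilde O(\mathcal T)$. □

## 6 Starting point

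We choose artificial costs for which $x^0$ is deep, and then increase $\mu$ until the costs hardly matter. A similar reversal of the path is used in [16].

**Theorem 6.1.** *With high probability, a $\mu$-deep pair with $\mu\le e^{O(\mathcal L)}$ can be found with $O(\mathcal L)$ phases and $\tilde O(\mathcal T\mathcal L)$ operations.*

*Proof.* Compute the lengths at $x^0$ and put $c^0_i=\ell_i+d/(Nx^0_i)$. By (2.1), $(x^0,c^0)$ is $1$-deep for the costs $c^0$, with gap at most $5d$. In particular $\|c^0\|_\infty\le5d(k+1)$.

Run at least one phase with $\mu'=2\mu$, and continue until $\mu d\ge4NU'\|c-c^0\|_\infty$. This takes $O(\mathcal L)$ phases. The resulting pair has $x_i\le2U'$, and hence

$$s_i\ge\frac{\mu d}{2NU'}\ge2\|c-c^0\|_\infty .$$

So $s'=s+c-c^0$ lies between $s/2$ and $3s/2$. For the true costs, $(x,s')$ is a pair of gap at most $\frac32\cdot\frac13K\mu d$. It is therefore $(\mu/2)$-deep. □

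## 7 Recovering a flow

The primal vector of a pair need not satisfy the constraints. We remove its error by iterative refinement.

**Theorem 7.1.** *Suppose we are given a $\mu$-deep pair with $\mu\le e^{-c_1\mathcal L}$, for a large enough constant $c_1$. With high probability, $\tilde O(\mathcal T\mathcal L)$ operations produce an $\epsilon$-solution or establish infeasibility.*

*Proof.* Use the scaling of Section 4.1. Let $I=\lceil c_1\mathcal L\rceil$, and set

$$\gamma=\sum_{a=1}^I4^{-a}+\frac18\sum_{a=0}^I4^{-a}\le\frac12,\qquad q_0=(1+\gamma)\frac{x^0}x-\gamma .$$

For $a=0,\dots,I$, apply Theorem 4.1 to $q_a$ with $\delta=1/8$ and $t=d/(Nw)$. Call the primal output $p_a$, and put $q_{a+1}=1-4(p_a-q_a)$. Modulo $L^\perp$, the vector $p_a-q_a$ equals a vector $e_a$ with $\|e_a\|_\infty\le1/8$. Hence each call is valid.

The vector

$$x^\sharp=\frac x{1+\gamma}\sum_{a=0}^I4^{-a}\Big(p_a+\frac18\Big)$$

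is nonnegative. The sum telescopes, giving

$$A^Tx^\sharp=b+\frac{4^{-I}}{1+\gamma}A^T(xe_I).$$

In the original units, (4.2) gives $s^Tx^\sharp=O(K\mu d)$. Writing $s=c-Ay$, we obtain

$$c^Tx^\sharp=b^Ty+s^Tx^\sharp+\frac{4^{-I}}{1+\gamma}(c-s)^T(xe_I).$$

Weak duality gives $b^Ty\le\mathrm{OPT}$. The quantities $\|x\|_1$, $\|c\|_\infty$ and $x^Ts$ are at most $e^{O(\mathcal L)}$. So the constraint error and the excess cost are both at most some $\epsilon'=e^{-(c_1-O(1))\mathcal L}$.

Divide $x^\sharp$ by $1+\epsilon'$. Since $u_e\ge1$, all capacities now hold. For large $c_1$, the demand error is at most $\epsilon/2$ and the cost is at most $\mathrm{OPT}+\epsilon$.

If the original instance is feasible, then OPT and the cost on the original edges both have absolute value at most $mCU$, where $m$ counts the original edges. The root edges then carry at most $(2mCU+1)/C'\le\epsilon/2$ in total. If they carry more, we report infeasibility. Otherwise, deleting them leaves an $\epsilon$-solution. □

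## 8 Extensions

In the setting of [11], commodity $l$ has one source, one sink and a demand in $[1,U]$. All commodities have the same nonnegative edge costs. We assume this throughout the section, and put $k'=\min(k,n)$.

### 8.1 Source-sink commodities

**Theorem 8.1.** *With high probability,*

$$\tilde O\big((k'mn+\min(m,k'n)^\omega)\mathcal L\big)+O(km)$$

*real operations either establish infeasibility or produce a flow of cost at most $\mathrm{OPT}+\epsilon$. The flow obeys capacities and conservation exactly, and meets a $1-\epsilon$ fraction of every demand. For $k\le n^2$ the bound is $\tilde O(n^{2\omega}\mathcal L)$.*

*Proof.* Merge the commodities that share a source, and apply Theorem 3.3 with error $\epsilon/2$. Make each merged flow acyclic in $O(m\log n)$ operations [20].

In an acyclic flow, splitting proportionally at every node defines a path decomposition. One pass in topological order removes the paths that do not start at the source. These carry at most $\epsilon/2$, so each sink still receives its total demand up to $\epsilon$.

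For each original commodity, a pass in reverse order extracts its proportional share of the paths ending at its sink, capped at its demand. This costs $O(m)$ per commodity. Demands are at least $1$, so a $1-\epsilon$ fraction is met. Flow has only been removed, so the cost has not increased. □

### 8.2 Concurrent flow

Let $\phi^*$ be the largest number such that $\phi^*$ times the demands can be routed.

**Theorem 8.2.** *With high probability, a flow routing $(1-\epsilon)\phi^*$ times every demand can be found within $O(\mathcal L)$ times the bound of Theorem 8.1.*

*Proof.* If some sink is unreachable from its source, then $\phi^*=0$. Otherwise $1/(kU)\le\phi^*\le mU$.

To test a value $\phi$ in this range, multiply the demands by $\phi kU$ and the capacities by $kU$, and apply Theorem 8.1 with error $\epsilon/2$. The test either shows that $\phi>\phi^*$, or routes $(1-\epsilon/2)\phi$ times the demands. After $O(\mathcal L)$ bisection steps, the two ends of the search interval are within a factor $1+\epsilon/2$. □
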